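\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}

\title{\Large\bfseries A Short Proof of the Optimality Conditions for the\\ 2D Boussinesq Equations with Finite Codimension Constraints}
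\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the distributed control of the Boussinesq equations on the two-dimensional torus, projected so that the velocity and the temperature both keep unit $L^2$ norm. For mean-zero $H^1$ initial data satisfying these constraints, unrestricted square-integrable controls and a quadratic cost, Manna, Mohan and Satpathi showed that an optimal control is the negative of the tangential part of the adjoint velocity. We give a short, self-contained proof under the same hypotheses. The projected system is treated as a cubic polynomial equation in a fixed Hilbert space of trajectories. One linear energy inequality inverts its linearization and, after a conjugation, solves the adjoint system. The optimality conditions then follow from the implicit function theorem and one integration by parts. The control-to-state map turns out to be $C^\infty$ in the norm of strong solutions. With one a priori bound added, we also recover global well-posedness and the existence of an optimal control.

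\smallskip
\noindent\textit{Keywords:} Boussinesq equations; constrained dynamics; optimality conditions; implicit function theorem.

\noindent\textit{MSC (2020):} 49K20, 49J20, 35Q35, 35Q93.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Constrained PDEs and earlier work}

A dissipative equation can be made to conserve finitely many quantities by projecting its vector field onto the tangent spaces of their level set. Heat flows of this kind were analyzed by Rybka \cite{Ry} and by Caffarelli and Lin \cite{CL}. Caglioti, Pulvirenti and Rousset \cite{CPR} treated the planar vorticity equation with fixed energy and moment of inertia. Brze\'zniak, Dhariwal and Mariani \cite{BDM} proved global well-posedness of the unforced Navier--Stokes equations with unit $L^2$ norm on $\TT^2$ and $\mathbb R^2$. Optimal control of the periodic model was considered by Satpathi \cite{Sa} and then, with a control space independent of the state, by Mohan \cite{Mo}.

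The closest work is that of Manna, Mohan and Satpathi \cite{MMS}, who extended the approach of \cite{Mo} to the Boussinesq system. They obtained global strong solutions \cite[Theorem 2.4]{MMS}, an optimal control \cite[Theorem 3.2]{MMS} and, as their main result, first-order necessary conditions \cite[Theorem 4.1]{MMS}. The model and these three statements are theirs, and we know of no other earlier proof. For control of fluids without norm constraints, see for instance \cite{AT,BFR,GLLY}.

\subsection{The Boussinesq equations and the constraints}

The velocity $y$, pressure $\mathsf p$ and temperature $\theta$ of an incompressible fluid driven by buoyancy and by a body force $h$ are modelled by
\begin{equation}\label{bous}
\partial_ty-\nu\Delta y+y\cdot\nabla y+\nabla\mathsf p=\beta\theta e_2+h,\qquad
\partial_t\theta-\kappa\Delta\theta+y\cdot\nabla\theta=0,\qquad \operatorname{div}y=0.
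\end{equation}
Here $\nu,\kappa,\beta>0$, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. In the constrained model, \eqref{state} below, a multiple of $y$ is added to the first equation and a multiple of $\theta$ to the second, so that $\|y(t)\|_{L^2}=\|\theta(t)\|_{L^2}=1$. The force $h$ is the control. The cost penalizes tracking errors, enstrophy and the size of $h$.

\subsection{Objectives, main difficulties and contributions}

Our objective is a simpler proof that, for $H^1$ initial data satisfying the constraints, every optimal triplet $(y^*,\theta^*,h^*)$ obeys
\[
h^*(t)=-\vartheta(t)+(\vartheta(t),y^*(t))\,y^*(t)\quad\text{for a.e. }t,
\]
where $(\vartheta,q)$ is the unique weak solution of the adjoint system (Theorem \ref{main}).

The main difficulty is to differentiate the state with respect to the control, since the projection creates many nonlocal terms. After a Faedo--Galerkin construction of the state, \cite{MMS} estimates these terms in six separate coupled energy arguments: one for uniqueness, one each for the linearized and adjoint systems, two for Lipschitz dependence on the control, and one for the Taylor remainder. The present proof makes three changes.
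\begin{enumerate}
\item The projected equations make sense off the constraint manifold, where they are polynomial in the state and the control. They are therefore smooth, and the implicit function theorem replaces the Lipschitz and remainder estimates. The constraints reduce to two scalar linear differential equations.
\item The linearized nonlinearity maps $H^1$ to $L^2$ with a norm that is square integrable in time. This property alone gives solvability of the linearized system, uniqueness of the state and solvability of the adjoint system. Thus the single inequality \eqref{energy} takes the place of all six energy arguments.
\item Theorem \ref{main} needs nothing more. To show that optimal triplets exist, we add one compactness lemma. It provides a minimizer, and it also gives global existence by continuation from an explicit steady state, so the nonlinear system is never approximated.
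\end{enumerate}

The tools are classical, and our contribution is the reduction of this problem to them. Viewing a parabolic problem as a smooth invertible map between function spaces goes back at least to Kuksin \cite{Ku}; see also Amann \cite{Am}. Combining the implicit function theorem with an adjoint state is standard in optimal control \cite{HPUU,Tr}. Lemma \ref{linear} is a standard perturbation of maximal $L^2$ regularity, proved by the method of continuity (cf.\ \cite[Theorem 5.2]{GT}). The a priori bound in Lemma \ref{compact} is the tangential gradient estimate of \cite{BDM}, which was extended to forced and coupled flows in \cite{Mo,MMS}. We prove both lemmas in full, and no result of \cite{BDM,Sa,Mo,MMS} is used.

\subsection{Outline of the paper}

Section \ref{s2} contains the linear lemma, the polynomial formulation and well-posedness. Section \ref{s3} introduces the control problem together with its linearized and adjoint systems. The optimality conditions are proved in Section \ref{s4}. A reader who takes an optimal triplet as given may skip Lemma \ref{compact} and Theorems \ref{well} and \ref{exist}.

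\section{Well-posedness of the system}\label{s2}

Throughout, $T,\nu,\kappa,\beta>0$ are fixed, and $C$ denotes constants that depend only on them.

\subsection{Functional setting}

Let $\TT^2=\mathbb R^2/\mathbb Z^2$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the $L^2(\TT^2)$ inner product and norm, whatever the number of components. Put
\[
H=\Big\{\theta\in L^2(\TT^2;\mathbb R):\int_{\TT^2}\theta=0\Big\},\qquad
\HH=\{y\in H\times H:\operatorname{div}y=0\},\qquad V=H\cap H^1,\qquad \VV=\HH\cap H^1,
\]
and let $P$ be the orthogonal projection of $L^2(\TT^2;\mathbb R^2)$ onto $\HH$. Velocity and temperature are handled together in
\[
\cV=\VV\times V\ \subset\ \cH=\HH\times H\ \subset\ \cV'=\VV'\times V',
\]
with duality pairing $\langle\cdot,\cdot\rangle$. A dot denotes the time derivative, and $L^r(E)$ stands for $L^r(0,T;E)$. The control space is $\cU=L^2(\HH)$.

\subsection{Linear operators}

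Let $A$ and $\cA$ be the operator $-\Delta$ on $\HH\cap H^2$ and on $H\cap H^2$, respectively. Then $\Lambda(y,\theta)=(\nu Ay,\kappa\cA\theta)$ is positive and self-adjoint in $\cH$, with compact inverse. We give $D(\Lambda)$ the norm $|\Lambda X|$ and $\cV$ the norm $\|X\|=|\Lambda^{1/2}X|$; these are equivalent to the $H^2$ and $H^1$ norms. The operator $\Lambda^{1/2}$ maps each space in the list $D(\Lambda),\cV,\cH,\cV'$ isometrically onto the next. Hence it maps the first of the Hilbert spaces
\[
\cW=\{X\in L^2(D(\Lambda)):\dot X\in L^2(\cH)\},\qquad
\cW_0=\{p\in L^2(\cV):\dot p\in L^2(\cV')\}
\]
onto the second. Besides the Sobolev embeddings, we use three textbook results.
\begin{itemize}
\item \emph{The Lions--Magenes lemma} \cite[Chapter III, Lemma 1.2]{Te}. The space $\cW_0$ embeds continuously in $C([0,T];\cH)$. For $p,Z\in\cW_0$, the function $(p,Z)$ is absolutely continuous, with derivative $\langle\dot p,Z\rangle+\langle\dot Z,p\rangle$. Applied to $\Lambda^{1/2}X$, this gives
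\begin{equation}\label{LM}
\cW\hookrightarrow C([0,T];\cV),\qquad \frac d{dt}\|X\|^2=2(\Lambda X,\dot X)\quad\text{for }X\in\cW.
\end{equation}
\item \emph{The Aubin--Lions lemma} \cite[Chapter III, Theorem 2.1]{Te}. The embedding $\cW\hookrightarrow L^2(\cV)$ is compact.
\item \emph{The implicit function theorem} \cite[Section 2.5]{AMR}. Let $\Phi:E_1\times E_2\to E_3$ be a $C^\infty$ map of Banach spaces. Suppose that $\Phi(x,a)=0$ and that $D_1\Phi(x,a)$ is an isomorphism. Then there is a $C^\infty$ map $\sigma$ from a neighbourhood of $a$ into $E_1$ with $\sigma(a)=x$ and $\Phi(\sigma(\cdot),\cdot)=0$.
\end{itemize}

We call a family of linear maps $K(t):\cV\to\cH$ a \emph{coefficient with majorant $m$} if $t\mapsto(K(t)Z,Y)$ is measurable for all $Z\in\cV$ and $Y\in\cH$, and
\[
|K(t)Z|\le m(t)\|Z\|\quad\text{for a.e. $t$ and all }Z\in\cV,\qquad\text{where } m\in L^2(0,T).
\]
By separability and \eqref{LM}, such a $K$ acts boundedly from $\cW$ to $L^2(\cH)$. The transpose $K(t)^*:\cH\to\cV'$ is defined by $\langle K(t)^*p,Z\rangle=(p,K(t)Z)$.

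\begin{lemma}\label{linear}
Let $K$ be a coefficient.
\begin{itemize}
\item[\rm(i)] The map $Z\mapsto(\dot Z+\Lambda Z-KZ,\,Z(0))$ is an isomorphism of $\cW$ onto $L^2(\cH)\times\cV$.
\item[\rm(ii)] For $g\in L^2(\cV')$ and $p_T\in\cH$, there is exactly one $p\in\cW_0$ with
\begin{equation}\label{back}
-\dot p+\Lambda p=K^*p+g,\qquad p(T)=p_T.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $s\in[0,1]$, consider the bounded operator $L_sZ=(\dot Z+\Lambda Z-sKZ,\,Z(0))$. If $L_sZ=(g,Z_0)$, then \eqref{LM} gives
\begin{equation}\label{energy}
\frac d{dt}\|Z\|^2+|\dot Z|^2+|\Lambda Z|^2=|\dot Z+\Lambda Z|^2\le2|g|^2+2m^2\|Z\|^2.
\end{equation}
Gr\"onwall's inequality bounds $\sup_t\|Z\|^2$. Integrating \eqref{energy} then yields $\|Z\|_{\cW}\le c\,\|L_sZ\|_{L^2(\cH)\times\cV}$, with $c$ independent of $s$. So each $L_s$ is injective and has closed range. The range of $L_0$ contains all data that involve finitely many eigenfunctions of $\Lambda$, since these lead to scalar linear ODEs. Such data are dense, so $L_0$ is invertible. If $L_s$ is invertible, a Neumann series inverts $L_{s'}$ whenever $c\,|s'-s|\,\|L_1-L_0\|_{\rm op}<1$. Finitely many such steps lead from $0$ to $1$.

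(ii) The substitution $p(T-t)=\Lambda^{1/2}Z(t)$ is a bijection between $\cW_0$ and $\cW$. It turns \eqref{back} into
\[
\dot Z+\Lambda Z-\widetilde KZ=\Lambda^{-1/2}g(T-\cdot)\in L^2(\cH),\qquad Z(0)=\Lambda^{-1/2}p_T\in\cV,
\]
where $\widetilde K(t)=\Lambda^{-1/2}K(T-t)^*\Lambda^{1/2}$. Since $(\widetilde K(t)Z,Y)=(\Lambda^{1/2}Z,K(T-t)\Lambda^{-1/2}Y)$, the family $\widetilde K$ is a coefficient with majorant $m(T-\cdot)$. Now apply (i).
\end{proof}

\subsection{The bilinear operator}

For $X=(y,\theta)$ and $Z=(\eta,\xi)$, set
\[
B(y,\eta)=P(y\cdot\nabla\eta),\qquad \cB(X,Z)=(B(y,\eta),\ y\cdot\nabla\xi).
\]
The last component equals $\operatorname{div}(\xi y)$ and so has mean zero. H\"older's inequality and the embeddings $H^2\subset L^\infty$ and $H^1\subset L^4$ give
\begin{equation}\label{Bbound}
|\cB(X,Z)|+|\cB(Z,X)|\le C|\Lambda X|\,\|Z\|,\qquad X\in D(\Lambda),\ Z\in\cV.
\end{equation}
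For $y\in D(A)$ and $v,w\in H^1$ we have the usual identities
\begin{equation}\label{cancel}
(y\cdot\nabla v,w)=-(v,y\cdot\nabla w),\qquad (B(y,y),Ay)=0.
\end{equation}
The first is an integration by parts. For the second, take $y$ smooth and put $\omega=\operatorname{curl}y$. Then $Ay=(\partial_2\omega,-\partial_1\omega)$ and $\operatorname{curl}(y\cdot\nabla y)=y\cdot\nabla\omega$, so $(B(y,y),Ay)=(y\cdot\nabla\omega,\omega)=0$. The general case follows by density.

\subsection{Abstract formulation of the constrained system}

Let $\cM_1$ and $\cM_2$ be the unit spheres of $\HH$ and $H$, and let $\cM=\cM_1\times\cM_2$. For any $y\in\HH$, define the symmetric operator $\pi_yv=v-(v,y)y$ on $\HH$. When $y\in\cM_1$, it is the orthogonal projection onto $T_y\cM_1=\{v\in\HH:(v,y)=0\}$. Projecting \eqref{bous} onto the tangent spaces of $\cM$ produces the system of \cite{MMS}:
\begin{equation}\label{state}
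\left\{
\begin{aligned}
\dot y+\nu Ay&=\nu|\nabla y|^2y-B(y,y)+\pi_yf,\qquad f:=\beta P(\theta e_2)+h,\\
\dot\theta+\kappa\cA\theta&=\kappa|\nabla\theta|^2\theta-y\cdot\nabla\theta,\\
(y,\theta)(0)&=X_0.
\end{aligned}
\right.
\end{equation}
We keep these formulas off $\cM$. With $X=(y,\theta)$, the equations read $\dot X+\Lambda X=N(X,h)$, where
\begin{equation}\label{N}
N(X,h)=(f,0)-\cB(X,X)+\big(\nu|\nabla y|^2y-(f,y)y,\ \kappa|\nabla\theta|^2\theta\big).
\end{equation}
Let $K_{X,h}(t)$ denote the derivative of this expression with respect to $X$ at the point $(X(t),h(t))$.

\begin{lemma}\label{poly}
The map $N:\cW\times\cU\to L^2(\cH)$ is a continuous polynomial, and hence is $C^\infty$. Its derivative is
\[
N'(X,h)(Z,k)=K_{X,h}Z+(\pi_yk,0),
\]
and $K_{X,h}$ is a coefficient with majorant $m_{X,h}=C\big(1+|\Lambda X|+\|X\|^2+|h|\,\|X\|\big)$. Moreover, for $X,Y\in\cW$,
\begin{equation}\label{secant}
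N(X,h)-N(Y,h)=\overline K(X-Y)
\end{equation}
for some coefficient $\overline K$ with majorant $m_{X,h}+m_{Y,h}$.
\end{lemma}

\begin{proof}
Since $f$ is linear in $(X,h)$, the three summands in \eqref{N} are linear, quadratic and cubic in $(X,h)$. The linear one has norm at most $C\|X\|+|h|$, and the quadratic one is governed by \eqref{Bbound}. The cubic one is the diagonal of a trilinear map in $(X_j,h_j)$, $j=1,2,3$, and
\[
\big|\big(\nu(\nabla y_1,\nabla y_2)y_3-(f_1,y_2)y_3,\ \kappa(\nabla\theta_1,\nabla\theta_2)\theta_3\big)\big|
\le C(\|X_1\|+|h_1|)\,\|X_2\|\,\|X_3\|.
\]
In each of these bounds one factor lies in $L^2(0,T)$, and by \eqref{LM} the others lie in $L^\infty(0,T)$. The three multilinear maps are therefore bounded from copies of $\cW\times\cU$ into $L^2(\cH)$.

The derivative is obtained by replacing one argument at a time by the increment. For the increment $(0,k)$ this gives $(\pi_yk,0)$. For the increment $(Z,0)$, the same bounds give $|K_{X,h}Z|\le m_{X,h}\|Z\|$, and $m_{X,h}\in L^2(0,T)$ by \eqref{LM}. Finally, \eqref{secant} holds with $\overline K=\int_0^1K_{sX+(1-s)Y,h}\,ds$. This has the stated majorant because $m_{X,h}$ is convex in $X$.
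\end{proof}

\subsection{Well-posedness for the constrained system}

\begin{definition}
A \emph{solution} with data $(X_0,h)\in\cV\times\cU$ is an element $X\in\cW$ that satisfies \eqref{state}. It is a \emph{strong solution} of the constrained system if, in addition, $X(t)\in\cM$ for all $t\in[0,T]$.
\end{definition}

By \eqref{LM}, this notion of strong solution agrees with \cite[Definition 2.3]{MMS}.

\begin{proposition}\label{local}
Let $X$ be a solution with data $(X_0,h)\in\cV\times\cU$.
\begin{itemize}
\item[\rm(i)] There is no other solution with these data.
\item[\rm(ii)] If $X_0\in\cM$, then $X$ is a strong solution.
\item[\rm(iii)] All data near $(X_0,h)$ in $\cV\times\cU$ admit a solution, which is a $C^\infty$ function of the data with values in $\cW$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By \eqref{secant}, the difference $Z$ of two solutions satisfies $\dot Z+\Lambda Z=\overline KZ$ and $Z(0)=0$. So $Z=0$ by Lemma \ref{linear}(i).

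(ii) Pair the two equations with $y$ and $\theta$. The convection terms vanish by the first identity in \eqref{cancel}, and we obtain
\[
\frac d{dt}(|y|^2-1)=2\big(\nu|\nabla y|^2-(f,y)\big)(|y|^2-1),\qquad
\frac d{dt}(|\theta|^2-1)=2\kappa|\nabla\theta|^2(|\theta|^2-1).
\]
These are scalar linear equations with integrable coefficients and zero initial values. Hence $|y|=|\theta|=1$ on $[0,T]$.

(iii) By Lemma \ref{poly}, the map
\[
\Phi(X;X_0,h)=\big(\dot X+\Lambda X-N(X,h),\ X(0)-X_0\big)
\]
is $C^\infty$ from $\cW\times(\cV\times\cU)$ to $L^2(\cH)\times\cV$. Its derivative in $X$ is the isomorphism of Lemma \ref{linear}(i) with $K=K_{X,h}$. The implicit function theorem gives the claim.
\end{proof}

The next lemma serves only to prove the existence of states and of optimal controls.

\begin{lemma}\label{compact}
Let $X_n$ be strong solutions with controls $h_n$. Suppose that $X_n(0)\to X_0$ in $\cV$ and $h_n\rightharpoonup h$ in $\cU$. Then a subsequence of $(X_n)$ converges weakly in $\cW$ to a strong solution with data $(X_0,h)$.
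\end{lemma}

\begin{proof}
\textbf{Uniform bound.} We omit the index $n$ in this step. Let $(w,\mu,F)$ be either $(y,\nu,\pi_yf-B(y,y))$ or $(\theta,\kappa,-y\cdot\nabla\theta)$, and put $d=-\Delta w-|\nabla w|^2w$. Then $\dot w=-\mu d+F$. Since $|w|=1$, both $d$ and $\dot w$ are orthogonal to $w$. Consequently
\begin{equation}\label{tang}
|\Delta w|^2=|d|^2+|\nabla w|^4,\qquad
\frac12\frac d{dt}|\nabla w|^2=(-\Delta w,\dot w)=(d,\dot w)=-\mu|d|^2+(d,F).
\end{equation}
For $w=y$, \eqref{cancel} gives $(d,F)=(d,f)$, and $|f|\le\beta+|h|$. For $w=\theta$, we have $|F|\le\|y\|_{L^\infty}|\nabla\theta|$. By Young's inequality,
\[
\frac d{dt}|\nabla w|^2+\mu|d|^2\le
\begin{cases}
\nu^{-1}(\beta+|h|)^2,&w=y,\\
\kappa^{-1}\|y\|_{L^\infty}^2|\nabla\theta|^2,&w=\theta.
\end{cases}
\]
The first line and \eqref{tang} bound $y$ in $L^\infty(\VV)\cap L^2(D(A))$, and hence in $L^2(L^\infty)$. The second line, Gr\"onwall's inequality and \eqref{tang} then bound $\theta$ in $L^\infty(V)\cap L^2(D(\cA))$. In both cases $|\dot w|\le\mu|d|+|f|+\|y\|_{L^\infty}|\nabla w|$. Thus $(X_n)$ is bounded in $\cW$.

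\smallskip
\textbf{Passage to the limit.} Along a subsequence, $X_n\rightharpoonup X$ in $\cW$ and, by the Aubin--Lions lemma, $X_n\to X$ in $L^2(\cV)$. By \eqref{LM}, $X(0)=X_0$. Write the equation as
\[
\dot X_n+\Lambda X_n-N(X,h_n)=N(X_n,h_n)-N(X,h_n).
\]
Since $N(X,\cdot)$ is continuous and affine, the left side tends weakly in $L^2(\cH)$ to $\dot X+\Lambda X-N(X,h)$. By \eqref{secant}, the norm of the right side in $L^1(\cH)$ is at most
\[
\|m_{X_n,h_n}+m_{X,h_n}\|_{L^2(0,T)}\,\|X_n-X\|_{L^2(\cV)}\longrightarrow0.
\]
So $X$ is a solution. It is strong by Proposition \ref{local}(ii), because $X_0\in\cM$.
\end{proof}

\begin{theorem}\label{well}
For every $X_0\in\cV\cap\cM$ and $h\in\cU$, system \eqref{state} has exactly one strong solution.
\end{theorem}

\begin{proof}
The set $\cV\cap\cM$ is the image of $(\VV\setminus\{0\})\times(V\setminus\{0\})$ under the continuous map $(y,\theta)\mapsto(y/|y|,\theta/|\theta|)$. Hence $(\cV\cap\cM)\times\cU$ is connected. The data in it that admit a strong solution form a relatively open subset by Proposition \ref{local}, and a closed subset by Lemma \ref{compact}.

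This subset is not empty. Indeed, let $\varphi=\sqrt2\sin(2\pi x_2)$, $X=(\varphi e_1,\varphi)$ and $h=0$. Then $X\in\cM$ and $\cB(X,X)=0$. Also $f=0$, because $\varphi e_2$ is a gradient, and $-\Delta\varphi=|\nabla\varphi|^2\varphi$. So $X$ is a steady solution, and existence follows for all data. Uniqueness is Proposition \ref{local}(i).
\end{proof}

\section{Optimal control problem}\label{s3}

From now on we fix
\begin{equation}\label{data}
X_0\in\cV\cap\cM,\qquad X_d=(y_d,\theta_d)\in L^2(\cH),\qquad X_f=(y_f,\theta_f)\in\cH.
\end{equation}
In our notation, the cost functional of \cite{MMS} is
\[
J(X,h)=\frac12\int_0^T\big(|X-X_d|^2+|\nabla y|^2+|h|^2\big)\,dt+\frac12|X(T)-X_f|^2.
\]
It is a continuous convex quadratic function on $\cW\times\cU$.

\begin{definition}[Admissible class]
The class $\cA_{ad}$ is the set of all $(X,h)=(y,\theta,h)$ such that $h\in\cU$ and $X$ is a strong solution with data $(X_0,h)$. An \emph{optimal triplet} is a solution of
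\begin{equation}\label{opt}
\min_{(X,h)\in\cA_{ad}}J(X,h).
\end{equation}
\end{definition}

\begin{theorem}\label{exist}
Under \eqref{data}, an optimal triplet exists.
\end{theorem}

\begin{proof}
By Theorem \ref{well}, $\cA_{ad}$ is not empty. The controls of a minimizing sequence are bounded, since $\|h\|_{\cU}^2\le2J(X,h)$. By weak compactness and Lemma \ref{compact}, a subsequence converges weakly in $\cW\times\cU$ to a point of $\cA_{ad}$. This point is optimal, because $J$ is weakly lower semicontinuous.
\end{proof}

\subsection{The linearized problem}

Let $(X,h)\in\cA_{ad}$ and $K=K_{X,h}$. Put $B'(y)\eta=B(y,\eta)+B(\eta,y)$. Differentiating \eqref{N} in the direction $Z=(\eta,\xi)$, we find
\begin{equation}\label{K}
KZ=\begin{pmatrix}
\nu|\nabla y|^2\eta+2\nu(Ay,\eta)y-B'(y)\eta-(f,y)\eta-(f,\eta)y+\beta\pi_yP(\xi e_2)\\[3pt]
\kappa|\nabla\theta|^2\xi+2\kappa(\cA\theta,\xi)\theta-y\cdot\nabla\xi-\eta\cdot\nabla\theta
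\end{pmatrix}.
\end{equation}
The linearized system in the direction $k\in\cU$ is
\begin{equation}\label{lin}
\dot Z+\Lambda Z=KZ+(\pi_yk,0),\qquad Z(0)=0.
\end{equation}
By Lemmas \ref{linear}(i) and \ref{poly}, it has exactly one solution in $\cW$.

\subsection{The adjoint system}

The adjoint system at $(y,\theta,h)\in\cA_{ad}$, as given in \cite{MMS}, is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
-\dot\vartheta={}&-\nu A\vartheta+\nu|\nabla y|^2\vartheta+2\nu(y,\vartheta)Ay-(B'(y))^*\vartheta\\
&-\beta(\theta e_2,y)\vartheta-\beta(y,\vartheta)\theta e_2-(h,y)\vartheta-(y,\vartheta)h\\
&-q\nabla\theta+(y-y_d)+Ay&&\text{in }\VV',\\[3pt]
-\dot q={}&-\kappa\cA q+\kappa|\nabla\theta|^2q+2\kappa(\theta,q)\cA\theta+y\cdot\nabla q\\
&+\beta\,\vartheta\cdot e_2-\beta(y,\vartheta)\,y\cdot e_2+(\theta-\theta_d)&&\text{in }V',\\[3pt]
\vartheta(T)={}&y(T)-y_f,\qquad q(T)=\theta(T)-\theta_f.
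\end{aligned}
\right.
\end{equation}
Functions act on $\VV$ and $V$ through the $L^2$ inner product, so projections need not be written. A \emph{weak solution} is a pair $p=(\vartheta,q)\in\cW_0$ that has these terminal values and satisfies the equations for a.e.\ $t$.

\begin{theorem}\label{adjoint}
For $(X,h)\in\cA_{ad}$, system \eqref{adj} is problem \eqref{back} with
\begin{equation}\label{g}
K=K_{X,h},\qquad g=X-X_d+(Ay,0)\in L^2(\cH),\qquad p_T=X(T)-X_f\in\cH.
\end{equation}
In particular, it has exactly one weak solution.
\end{theorem}

\begin{proof}
We transpose \eqref{K}. Multiples of the identity are symmetric, and the transpose of a rank-one map $v\mapsto(a,v)b$ is $v\mapsto(b,v)a$. The term $B'(y)$ gives $(B'(y))^*$ by definition. For the three remaining terms and $(\vartheta,q)\in\cV$, we have
\[
(\pi_yP(\xi e_2),\vartheta)=(\xi,e_2\cdot\pi_y\vartheta),\qquad
-(y\cdot\nabla\xi,q)=(\xi,y\cdot\nabla q),\qquad
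(\eta\cdot\nabla\theta,q)=(\eta,q\nabla\theta).
\]
After inserting $f=\beta P(\theta e_2)+h$, the right sides of the two equations in \eqref{adj} become the components of $-\Lambda p+K^*p+g$. Lemmas \ref{linear}(ii) and \ref{poly} give existence and uniqueness.
\end{proof}

\section{First-order necessary optimality conditions}\label{s4}

We can now state the main result, which is \cite[Theorem 4.1]{MMS}.

\begin{theorem}\label{main}
Assume \eqref{data}, and let $(y^*,\theta^*,h^*)$ be any optimal triplet for \eqref{opt}. Then the adjoint system \eqref{adj} at this triplet has a unique weak solution $(\vartheta,q)$, and
\[
\vartheta\in C([0,T];\HH)\cap L^2(\VV),\qquad q\in C([0,T];H)\cap L^2(V),\qquad
\dot\vartheta\in L^2(\VV'),\qquad \dot q\in L^2(V').
\]
For a.e.\ $t\in[0,T]$,
\begin{equation}\label{formula}
h^*(t)=-\pi_{y^*(t)}\vartheta(t)=-\vartheta(t)+(\vartheta(t),y^*(t))\,y^*(t).
\end{equation}
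In particular $(h^*(t),y^*(t))=0$, that is, $h^*(t)\in T_{y^*(t)}\cM_1$.
\end{theorem}

\begin{remark}
The right side of \eqref{formula} belongs to $C([0,T];\HH)$. For this representative of $h^*$, the formula and the tangency hold at every $t\in[0,T]$.
\end{remark}

Let $S(h)$ be the strong solution with data $(X_0,h)$. The next proposition strengthens the differentiability assertion of \cite[Proposition 4.4]{MMS}, which concerns the first derivative in the weaker norm of $C([0,T];\cH)\cap L^2(\cV)$.

\begin{proposition}\label{diff}
Let $(X,h)\in\cA_{ad}$. Then $S$ is a $C^\infty$ map from a neighbourhood of $h$ in $\cU$ into $\cW$. For $k\in\cU$, the derivative $Z=(\eta,\xi)=S'(h)k$ is the solution of \eqref{lin}, and $(\eta(t),y(t))=(\xi(t),\theta(t))=0$ for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
The first assertion is contained in Proposition \ref{local}. Differentiating $\Phi(S(h);X_0,h)=0$ with respect to $h$ gives \eqref{lin}. Differentiating $|y(t)|^2=|\theta(t)|^2=1$ with respect to $h$ gives the orthogonality relations.
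\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
We omit the stars. Theorem \ref{adjoint} provides the unique adjoint state $p=(\vartheta,q)\in\cW_0\subset C([0,T];\cH)$. Let $K$, $g$ and $p_T$ be as in \eqref{g}.

By Proposition \ref{diff}, the reduced cost $G=J(S(\cdot),\cdot)$ is defined and differentiable near $h$, and it has a minimum at $h$. Fix $k\in\cU$ and put $Z=S'(h)k$. The chain rule gives
\begin{equation}\label{chain}
0=G'(h)k=\int_0^T\big[(g,Z)+(h,k)\big]\,dt+(p_T,Z(T)).
\end{equation}
By \eqref{back}, \eqref{lin} and the Lions--Magenes lemma,
\[
\frac d{dt}(p,Z)=\langle\Lambda p-K^*p-g,\,Z\rangle+\big(p,\,-\Lambda Z+KZ+(\pi_yk,0)\big)=-(g,Z)+(\pi_y\vartheta,k).
\]
Integrate over $[0,T]$, use $Z(0)=0$ and substitute in \eqref{chain}. The result is
\[
\int_0^T(h+\pi_y\vartheta,\,k)\,dt=0\qquad\text{for all }k\in\cU.
\]
Taking $k=h+\pi_y\vartheta$ proves \eqref{formula}. Since $|y(t)|=1$, the vector $\pi_{y(t)}\vartheta(t)$ is orthogonal to $y(t)$, which is the last assertion.
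\end{proof}

\end{document}
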